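\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pt}{\widetilde{\mathbb{P}}}
\newcommand{\Rad}{\operatorname{Rad}_n}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Targeted Regularization Rate\\ for the Causal Effect on CVR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The post-click conversion rate (CVR) is the probability that a click leads to a conversion. Dan, Li, Deng and Wang recently bounded the error of a targeted regularization estimator of the CVR under a continuous treatment. Their proof combines a von Mises expansion, a decomposition into several error terms, and an imported convergence result for the fitted spline.

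We give a short direct proof. We compare the fitted spline with the perturbation that makes the estimator exactly correct on average over the observed covariates. The $L^2$ bound then follows from a single normal equation. Beyond elementary probability, the argument uses only symmetrization, contraction and Jackson's inequality for splines.

The proof needs no further assumptions and improves the term $n^{-1/3}\sqrt{\log n}$ to $n^{-1/3}$. A second choice of test function gives the same bound uniformly in the treatment level.
\end{abstract}

\section{Introduction}

A coupon can attract more clicks while making each click less likely to end in a purchase. To measure this second effect, Dan et al.~\cite{dan} study the curve
\[
\psi_a=\E\big[\PP(Y_2(a)=1\mid Y_1(a)=1,X)\big],
\]
where $Y_1(a)$ and $Y_2(a)$ indicate click and conversion under treatment $a$, and $X$ denotes covariates. They correct a plug-in estimator by a spline $\hat\epsilon$, fitted on the same data as the nuisance functions. Their main result \cite[Theorem 5.1]{dan} bounds the error by
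\begin{equation}\label{eq:source}
O_p\big(n^{-1/3}\sqrt{\log n}+r_1r_2+r_1r_3+r_2r_3+r_2^2\big),
\end{equation}
where $r_1,r_2,r_3$ are the rates of the propensity, click and conversion models.

That proof compares $\hat\epsilon$ with the minimizer of the population regularizer, and takes the rate of this comparison from \cite[Lemma 3]{nie}. The population minimizer does not make the estimator exact, so further work remains. One must bound a von Mises remainder and the mismatch between two normalizing weights. One must also replace sample averages of the fitted models by population averages at each fixed treatment level.

We choose the comparison function so that the estimator becomes exact, and we keep the observed covariates in all averages of fitted models. This note makes three contributions.

(1) We prove \eqref{eq:source} from one normal equation, using no result of \cite{dan} or \cite{nie}. The $L^2$ proof has one bias term and one empirical process bound. It uses no Taylor expansion of the functional, spline basis, Gram matrix or exponential tail bound.

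(2) We remove the logarithm, and we need neither smoothness of the true propensity score nor a complexity bound at fixed treatment levels. A short supplement gives the uniform norm.

(3) For completeness, we recover the root-$n$ result \cite[Theorem 4.2]{dan} from the same algebraic identity. This part is a standard argument.

\section{Related Works}

\subsection{Doubly Robust Estimation of Ratios}
Product remainders are classical for augmented inverse probability weighting \cite{rrz}. Lemma~\ref{lem:product} is this identity, with a click playing the role of an observed response. For the mean of a ratio of regressions, the exact factorization appears in Kennedy \cite[Lemma 1]{kennedy}; see also \cite{fuchs}. We claim no novelty for it. Effects averaged over the sampled units are also familiar targets \cite{imbens,balzer}, and we use such an average as an intermediate quantity.

\subsection{Targeted Regularization}
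Shi et al.~\cite{shi} introduced targeted regularization, and Nie et al.~\cite{nie} developed its spline version. The latter is the closest predecessor of \cite{dan}, and it supplies the Rademacher assumptions and the spline dimension $n^{1/6}$. Its theorem is stated for additive noise independent of covariates and treatment, which binary outcomes do not have in general. Related $L^2$ bounds, also containing $n^{-1/3}\sqrt{\log n}$, are given for exponential dispersion families in \cite{li} and for balancing weights in \cite{liu}. A retitled version of \cite{li} compares a bounded spline with the root of the population score; its Theorem 4.3 takes uniform rates for the score and the covariate averages as inputs.

\subsection{Spline Least Squares}
Testing a normal equation with the difference between the solution and an approximant is the usual device of Galerkin analysis, as are inverse inequalities for piecewise polynomials \cite{ciarlet}. Uniform bounds for spline projections are classical as well \cite{deboor76}. Our supplement for the uniform norm uses, and reproves, a bound on inverses of band matrices that goes back to Demko \cite{demko}.

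\medskip\noindent\textbf{Research gap:} We know of no proof of \eqref{eq:source} other than that of \cite{dan}, which imports the spline analysis. What we add is the comparison function \eqref{eq:exact}, which lets these classical tools handle the spline and the estimator in one step.

\section{Problem Formulation and Notations}

We observe $n$ i.i.d.\ copies $Z_i$ of $Z=(X,A,Y_1,Y_2)\sim\PP$, with binary outcomes $Y_2\le Y_1$. Let $\pi(a\mid x)$ be the propensity score and $\mu_j(x,a)=\E(Y_j\mid X=x,A=a)$, with $\mu_1>0$. Under overlap and unconfoundedness, the target of \cite{dan} is
\[
\psi_a=\E\,q(X,a),\qquad q=\mu_2/\mu_1\in[0,1].
\]
We work with this functional throughout. Given estimates $\hat\pi,\hat\mu_1,\hat\mu_2$, put
\[
\hat q=\frac{\hat\mu_2}{\hat\mu_1},\qquad w=\frac1{\hat\pi},\qquad
S=\frac{Y_2-\hat\mu_2}{\hat\mu_1}-\frac{(Y_1-\hat\mu_1)\hat\mu_2}{\hat\mu_1^2}
=\frac{Y_2-\hat qY_1}{\hat\mu_1}.
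\]

\noindent\textbf{Notation.} The empirical measure is $\PP_n$. Fitted functions are held fixed when we integrate over $Z$. A bar denotes the average over observed covariates:
\[
\bar f(a)=\frac1n\sum_{i=1}^nf(X_i,a).
\]
With independent random signs $\tau_i$, let $\Rad(\mathcal F)=\E\sup_{f\in\mathcal F}|n^{-1}\sum_i\tau_if(Z_i)|$. As usual, such suprema are taken to be measurable. Integrals and norms of functions of $a$ alone refer to Lebesgue measure on $[0,1]$. The constant $c\ge1$ is fixed, while $C$ may change from line to line. Both are nonrandom and independent of $n$.

\section{Doubly Robust Estimation}

\subsection{An Exact Product Identity}
The following lemma replaces the von Mises expansion.

\begin{lemma}\label{lem:product}
Suppose $\hat\pi,\hat\mu_1\ge1/c$, and let $\kappa=\pi\mu_1/(\hat\pi\hat\mu_1)$. At every $(x,a)$,
\[
\pi w\,\E(S\mid X=x,A=a)=\kappa\,(q-\hat q),
\]
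and
\[
|\kappa-1|\le c^2\big(|\hat\pi-\pi|+|\hat\mu_1-\mu_1|\big),\qquad
|q-\hat q|\le c\big(|\hat\mu_1-\mu_1|+|\hat\mu_2-\mu_2|\big).
\]
\end{lemma}

\subsection{The One-Step Estimator}
The one-step estimator of \cite{dan} contains the symbol $\delta(A=a)$. It defines a statistic when $a$ is a discrete treatment level and $\delta$ is an indicator; for a continuous treatment it is only formal. In this subsection, therefore, $\pi(a\mid x)=\PP(A=a\mid X=x)$. The estimator is $\hat\psi^{\rm dr}_a=\PP_n\hat\xi$, where
\[
\hat\xi=\one(A=a)\,wS+\hat q(X,a).
\]
Let $\xi$ be the same expression at the true nuisance functions, so that $\xi-\psi_a$ is the influence function.

\begin{theorem}\label{thm:dr}
Suppose $\pi,\hat\pi,\mu_1,\hat\mu_1\ge1/c$ and $(\PP_n-\PP)(\hat\xi-\xi)=o_p(n^{-1/2})$. If the three nuisance errors at level $a$ are $o_p(n^{-1/4})$ in $L^2(\PP_X)$, then
\[
\hat\psi^{\rm dr}_a-\psi_a=(\PP_n-\PP)\xi+o_p(n^{-1/2}).
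\]
In particular, $\sqrt n(\hat\psi^{\rm dr}_a-\psi_a)$ converges in law to $N(0,\operatorname{Var}\xi)$.
\end{theorem}

The next section does not depend on Theorem~\ref{thm:dr}.

\section{The Estimator Based on Targeted Regularization}

Now let $A\in[0,1]$ have conditional density $\pi$. The loss of \cite{dan} is $\mathcal L_{TR}=\mathcal L+\beta\mathcal R$, where $\beta>0$, the nuisance loss $\mathcal L$ does not involve $\epsilon$, and
\[
\mathcal R=\PP_n\big[\{S-\epsilon(A)w\}^2\big].
\]
It is minimized over $\hat\pi\in\mathcal Q$, $\hat\mu_1\in\mathcal U_1$, $\hat\mu_2\in\mathcal U_2$ and $\epsilon$ in a spline space $\mathcal B_K$. The estimator is
\[
\hat\psi^{\rm tr}_a=\frac1n\sum_{i=1}^n\big\{\hat q(X_i,a)+\hat\epsilon(a)\,w(X_i,a)\big\}.
\]
The only property of the fit that we use is stationarity in $\epsilon$:
\begin{equation}\label{eq:normal}
\PP_n\big[t(A)\,w\{S-\hat\epsilon(A)w\}\big]=0\qquad\text{for all }t\in\mathcal B_K.
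\end{equation}
The nuisance estimates may thus depend on the sample in any way. The assumptions are as follows.
\begin{enumerate}
\item[(i)] The functions $\pi,\mu_1$ and all members of $\mathcal Q,\mathcal U_1$ take values in $[1/c,c]$. Members of $\mathcal U_2$ are bounded in absolute value by $c$.
\item[(ii)] The functions $\mu_1,\mu_2$ and all members of $\mathcal Q,\mathcal U_1,\mathcal U_2$ have second derivatives in $a$ bounded in absolute value by $c$.
\item[(iii)] Each of $\Rad(\mathcal Q)$, $\Rad(\mathcal U_1)$ and $\Rad(\mathcal U_2)$ is $O(n^{-1/2})$.
\item[(iv)] $\mathcal B_K$ consists of the splines of a fixed degree $m\ge1$ on a uniform partition of $[0,1]$, and has dimension $K\asymp n^{1/6}$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Assume (i)--(iv) and \eqref{eq:normal}. Suppose that
\[
\|\hat\pi-\pi\|_\infty=O_p(r_1),\qquad
\|\hat\mu_1-\mu_1\|_\infty=O_p(r_2),\qquad
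\|\hat\mu_2-\mu_2\|_\infty=O_p(r_3).
\]
Then, in both the $L^2$ norm and the uniform norm,
\[
\|\hat\psi^{\rm tr}-\psi\|=O_p\big(n^{-1/3}+(r_1+r_2)(r_2+r_3)\big).
\]
\end{theorem}

Expanding the product gives exactly the four nuisance terms in \eqref{eq:source}. The rates $r_j=r_j(n)$ need not tend to zero. The norm is left unspecified in \cite{dan} and is $L^2$ in \cite{nie}; Theorem~\ref{thm:main} covers the pointwise and uniform readings as well.

All proofs are in the Appendix. The key step is to solve for the perturbation that would make the estimator equal to $\bar q$:
\begin{equation}\label{eq:exact}
\epsilon^\circ=\frac{\overline{q-\hat q}}{\bar w},
\qquad\text{so that}\qquad
\hat\psi^{\rm tr}-\psi=\bar w\,(\hat\epsilon-\epsilon^\circ)+(\bar q-\psi).
\end{equation}
The last term is a centered i.i.d.\ average and contains nothing fitted. Lemma~\ref{lem:product} shows that the mean score at $\epsilon^\circ$ is a product of nuisance errors. Since the score is affine in $\epsilon$, with slope bounded away from zero, \eqref{eq:normal} forces $\hat\epsilon$ to be close to $\epsilon^\circ$.

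Our assumptions spell out conventions of \cite{dan}. The interval $[0,1]$ comes from its Section 4.1, and the lower bound on $\hat\mu_1$ is imposed there and in its Appendices A.1--A.2. The condition $m\ge1$ is implicit, because \eqref{eq:source} fails for $m=0$. To see this, take one-element classes with
\[
\hat\pi=\pi=1,\qquad \hat\mu_1=\mu_1=\tfrac12,\qquad \hat\mu_2=\tfrac14,\qquad \mu_2=\tfrac{1+a}8.
\]
Then $r_1=r_2=0$, but $\hat\psi^{\rm tr}$ is constant on each cell while $\psi_a=(1+a)/4$. The $L^2$ error is at least $1/(4\sqrt{12}K)\asymp n^{-1/6}$.

\section{Conclusion}
The rate of targeted regularization for CVR follows from one normal equation once the fitted spline is compared with the exact correction \eqref{eq:exact}. This comparison removes the separate analysis of the population minimizer and of the fitted covariate averages. It also gives the bound without a logarithm and uniformly over treatment levels.

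\section{Impact Statement}
This note concerns the proof of an existing guarantee. It changes neither the estimator nor its use, and it reports no experiments.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:product}}
\begin{proof}
The conditional mean of $S$ is $(\mu_2-\hat q\mu_1)/\hat\mu_1=(\mu_1/\hat\mu_1)(q-\hat q)$, which gives the identity. The bounds follow from $\mu_1,q\in[0,1]$ and
\[
\kappa-1=\frac{\mu_1(\pi-\hat\pi)}{\hat\pi\hat\mu_1}+\frac{\mu_1-\hat\mu_1}{\hat\mu_1},
\qquad
q-\hat q=\frac{\mu_2-\hat\mu_2+q(\hat\mu_1-\mu_1)}{\hat\mu_1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:dr}}
\begin{proof}
By Lemma~\ref{lem:product},
\[
\PP_n\hat\xi-\psi_a=(\PP_n-\PP)\xi+(\PP_n-\PP)(\hat\xi-\xi)+\PP_X\big[(\kappa-1)(q-\hat q)\big],
\]
with the last integrand evaluated at $(X,a)$. The second term is $o_p(n^{-1/2})$ by hypothesis, and so is the third by the lemma and Cauchy--Schwarz. Since $\xi$ is bounded, the central limit theorem applies to the first.
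\end{proof}

\subsection{Proof of Theorem \ref{thm:main} in the $L^2$ Norm}
We use three textbook inequalities.
\begin{itemize}
\item \emph{Symmetrization} \cite[Lemma 2.3.1]{vw}: $\E\sup_{f\in\mathcal F}|(\PP_n-\PP)f|\le2\Rad(\mathcal F)$.
\item \emph{Contraction} \cite[Theorem 4.12]{lt}: if $\varphi:\mathbb R\to\mathbb R$ is $L$-Lipschitz and $\varphi(0)=0$, then $\Rad(\varphi\circ\mathcal F)\le2L\Rad(\mathcal F)$.
\item \emph{Jackson's inequality} \cite[Chapter XII]{deboor}: if $m\ge1$ and $g''$ is bounded on $[0,1]$, then some $s\in\mathcal B_K$ satisfies $\|g-s\|_\infty\le C_mK^{-2}\|g''\|_\infty$.
\end{itemize}

\begin{proof}
Let $\Pt$ be the law obtained by drawing $X$ uniformly from $X_1,\dots,X_n$ and then $(A,Y_1,Y_2)$ from its true conditional law given $X$. Let $e_1,e_2,e_3$ be the uniform errors of $\hat\pi,\hat\mu_1,\hat\mu_2$.

\medskip\noindent\emph{Step 1: the mean score.}
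Put $v=\overline{\pi w^2}\in[c^{-3},c^3]$. By Lemma~\ref{lem:product}, for $t\in\mathcal B_K$,
\begin{equation}\label{eq:mean}
\Pt\big[t(A)\,w\{S-\hat\epsilon(A)w\}\big]=\int t\,\{\rho-v(\hat\epsilon-\epsilon^\circ)\},
\qquad \rho=\overline{\kappa(q-\hat q)}-v\epsilon^\circ.
\end{equation}
Subtracting $0=\overline{q-\hat q}-\bar w\epsilon^\circ$ gives
\[
\rho=\overline{(\kappa-1)(q-\hat q)}-\epsilon^\circ\,\overline{(\pi w-1)w}.
\]
Here $|\kappa-1|$ and $|\pi w-1|$ are at most $C(e_1+e_2)$, while $|q-\hat q|$ and $|\epsilon^\circ|$ are at most $C(e_2+e_3)$. Hence $\|\rho\|_\infty\le C(e_1+e_2)(e_2+e_3)$.

\medskip\noindent\emph{Step 2: the sampling error.}
Call a class \emph{small} if it is bounded uniformly in $n$ and has Rademacher complexity $O(n^{-1/2})$. A single bounded function is small. So are the sum and the union of two small classes and, by contraction applied to $\varphi-\varphi(0)$, the image of a small class under a fixed Lipschitz map $\varphi$. This covers reciprocals of classes bounded below by $1/c$. It also covers products, since $4fg=(f+g)^2-(f-g)^2$ and squaring is Lipschitz on bounded intervals. The class $\{\one(A\le u):u\in[0,1]\}$ is small too: after sorting the $A_i$, its signed sums are partial sums of a simple random walk, so Doob's $L^2$ inequality bounds its complexity by $2/\sqrt n$.

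By (i) and (iii), the functions $\one(A\le u)\,wS$ and $\one(A\le u)\,w^2$ therefore form a small class $\mathcal F$, as $u$ ranges over $[0,1]$ and the nuisance functions range over their classes. Let $D=\sup_{f\in\mathcal F}|(\PP_n-\Pt)f|$. For each nonrandom $f$ we have $(\Pt-\PP)f=\E[(\PP_n-\PP)f\mid X_1,\dots,X_n]$. Jensen's inequality and symmetrization give
\[
\E D\le2\,\E\sup_{f\in\mathcal F}|(\PP_n-\PP)f|\le4\Rad(\mathcal F)=O(n^{-1/2}).
\]
Now let $g$ be any continuous function that is a polynomial of degree at most $2m$ on each cell of the partition. Since $g(A)=g(1)-\int g'(u)\one(A\le u)\,du$, for $f\in\{wS,w^2\}$ we get
\begin{equation}\label{eq:sampling}
\big|(\PP_n-\Pt)[g(A)f]\big|\le D\Big(|g(1)|+\int|g'|\Big)\le\Delta\int|g|,
\qquad \Delta=CKD=O_p(n^{-1/3}).
\end{equation}
For the second inequality, note that $|p(1)|+\int|p'|\le C\int|p|$ on the finite-dimensional space of polynomials of degree at most $2m$; rescale this to each cell and sum. The bound \eqref{eq:sampling} holds for all such $g$ at once, so $g$ may depend on the data.

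\medskip\noindent\emph{Step 3: the normal equation.}
A function on $[0,1]$ with bounded values and second derivative has a bounded first derivative. Thus (i), (ii) and the quotient rule give $\|\epsilon^\circ\|_\infty+\|(\epsilon^\circ)''\|_\infty\le C$. By Jackson's inequality, choose $s\in\mathcal B_K$ with $\|s-\epsilon^\circ\|_\infty\le CK^{-2}$, and set $b=\hat\epsilon-s\in\mathcal B_K$.

Subtract \eqref{eq:normal} from \eqref{eq:mean}, and apply \eqref{eq:sampling} with $g=t$ and $g=t\hat\epsilon$:
\[
\Big|\int t\,\{\rho-v(\hat\epsilon-\epsilon^\circ)\}\Big|\le\Delta\int|t|\,(1+|\hat\epsilon|).
\]
Since $\hat\epsilon-\epsilon^\circ=b+(s-\epsilon^\circ)$ and $|\hat\epsilon|\le C+|b|$, it follows that
\begin{equation}\label{eq:test}
\Big|\int t\,v\,b\Big|\le\int|t|\,(\eta+\Delta|b|)\qquad\text{for all }t\in\mathcal B_K,
\end{equation}
where
\[
\eta=C\big(\|\rho\|_\infty+K^{-2}+\Delta\big)=O_p\big(n^{-1/3}+(r_1+r_2)(r_2+r_3)\big).
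\]
Taking $t=b$ gives $c^{-3}\|b\|_2^2\le\eta\|b\|_2+\Delta\|b\|_2^2$. With probability tending to one, $\Delta\le c^{-3}/2$, and then $\|b\|_2\le2c^3\eta$. On that event, \eqref{eq:exact} yields
\[
\|\hat\psi^{\rm tr}-\psi\|_2\le C\eta+\|\bar q-\psi\|_2.
\]
Finally, $\E\|\bar q-\psi\|_2^2=n^{-1}\int\operatorname{Var}q(X,a)\,da\le1/n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} in the Uniform Norm}
We use \eqref{eq:test} with a different $t$. Let $B=(B_1,\dots,B_K)^\top$ be the usual B-spline basis. Its members are nonnegative, sum to one, and satisfy $\int B_k\le C/K$ and $B_jB_k=0$ for $|j-k|>m$. Moreover, $K\|\alpha^\top B\|_2^2\asymp\sum_k\alpha_k^2$, with constants depending only on $m$ \cite[Chapter 5]{dl}.

\begin{proof}
The matrix $G=K\int vBB^\top$ has bandwidth $m$ and eigenvalues in a fixed interval $[\lambda,\Lambda]$ with $0<\lambda<\Lambda$. Put $M=I-G/\Lambda$. Each column of $M^j$ has at most $2jm+1$ nonzero entries and Euclidean norm at most $(1-\lambda/\Lambda)^j$. Summing the series $G^{-1}=\Lambda^{-1}\sum_{j\ge0}M^j$ gives
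\[
\|G^{-1}\|_{\ell^1\to\ell^1}\le\Lambda^{-1}\sum_{j\ge0}\sqrt{2jm+1}\,(1-\lambda/\Lambda)^j\le C.
\]
Let $a_0$ maximize $|b|$, and take $t(a)=KB(a)^\top G^{-1}B(a_0)$. Then $\int tvb=b(a_0)$ and $\int|t|\le C$. So \eqref{eq:test} gives $\|b\|_\infty\le C(\eta+\Delta\|b\|_\infty)$, and hence $\|b\|_\infty\le C\eta$ with probability tending to one. Also,
\[
\|\bar q-\psi\|_\infty\le\|\bar q-\psi\|_2+\|\bar q'-\psi'\|_2=O_p(n^{-1/2}),
\]
by the preceding variance calculation applied to the bounded functions $q$ and $\partial_aq$. The claim follows from \eqref{eq:exact}.
\end{proof}

\end{document}
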